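# A Short Proof That Count-Range Queries Have No Universally Optimal Private Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeng, Cai, Lu and Naughton proved that no differentially private mechanism is optimal for all consumers of a count-range query at once. We give a short, self-contained proof of this theorem for every privacy parameter, database size and range, with no restriction on the mechanism. It shows that a mechanism cannot match randomized response for one consumer while matching a noisy threshold test for another. Privacy would force the two consumers to receive the same answer with probability one, yet their error probabilities would have to differ. In a separate section we also give short proofs of the positive results of Zeng et al.

**Categories and Subject Descriptors:** H.2.0 [Database Management]: General—*Security*

**General Terms:** Security, Theory

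## 1. INTRODUCTION

A private database often serves consumers who differ in what they know and in which mistakes they most want to avoid. For count queries, Ghosh et al. [5] showed that one noisy release, suitably reinterpreted, is optimal for all consumers with monotone losses. Zeng et al. [10] asked whether this remains possible for count-range queries, which ask only whether the count lies in a given interval. Their main theorem says that it does not. They state it first for a single release that is transformed for each consumer [10, Theorem 2], and then for an arbitrary mechanism that answers several consumers [10, Theorem 3].

Their proof, the only one we know of, has four stages:

1. It identifies the unique optimal mechanisms of two consumers on databases of three rows.
2. It shows that a matrix deriving both must make every privacy constraint tight, and partitions the columns to reach a contradiction.
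3. It embeds that example in the general case, using a further uniqueness lemma whose proof is deferred to a long version.
4. It treats the second form of the theorem by a separate calculation with joint distributions.

We replace these stages with one argument, which involves just four counts whatever the range. We choose two consumers who both need the best possible test at the lower end of the range, but who need different error probabilities at the upper end. Any given mechanism supports at most one such test, up to events of probability zero. The two consumers must therefore get the same answer, and that answer cannot suit both.

Section 2 fixes the model, and Section 3 proves the theorem. Section 4, which is independent of Section 3, reproves the remaining theorems of [10]. Section 5 credits earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Count-Range Queries and Diff. Privacy

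We use the model of [10]. Fix a nonconstant predicate on a finite set $D$. The *count* of a database $\tau\in D^n$ is the number of its rows that satisfy the predicate. A *count-range query* asks whether the count lies in $[a,b]$, where $a<b$ are integers ($\theta_1$ and $\theta_2$ in [10]). If $a=0$ or $b\ge n$, it is a *threshold query*, and a universally optimal mechanism does exist (Section 4). The non-existence theorem concerns the remaining ranges, $1\le a<b\le n-1$.

Fix $\alpha>1$. A mechanism $A$, with any measurable space of outputs, is *$\alpha$-differentially private* [4] if
$$\Pr[A(\tau)\in E]\le\alpha\Pr[A(\tau')\in E]$$
for every event $E$ and all databases $\tau,\tau'$ that differ in one row. Randomized post-processing preserves this property.

### 2.2 Utility Model

Fix databases $\tau_0,\dots,\tau_n$ such that $\tau_i$ has count $i$ and consecutive databases differ in one row. We describe a randomized *yes/no* answer by the function $\phi(i)=\Pr[\textit{yes}\text{ on }\tau_i]$. If the answer is private, then $\phi$ is legal in the following sense.

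**Definition 1.** *(Legal function): A function $\phi:\{0,\dots,n\}\to[0,1]$ is* legal *if $\phi(i)\le\alpha\phi(j)$ and $1-\phi(i)\le\alpha(1-\phi(j))$ whenever $|i-j|=1$.*

A consumer has a nonnegative error penalty $\omega$ and a prior $\rho$ on the counts. Only the weights $w(i)=\omega(i)\rho(i)$ matter, and her weighted error is
$$err(\phi)=\sum_{i\notin[a,b]}w(i)\,\phi(i)+\sum_{i\in[a,b]}w(i)\,(1-\phi(i)).$$
An answer is *optimal* for her if its function minimizes $err$ among legal functions. When the answer depends only on the count, the choice of the $\tau_i$ is immaterial. Other answers are evaluated on the $\tau_i$, as in [10, Section 3.2.3].

Scaling $w$ does not affect optimality. So every nonzero vector of nonnegative weights describes a consumer, even one with constant penalty.

**Definition 2.** *(Universally utility maximizing mechanism): An $\alpha$-differentially private mechanism is* universally utility maximizing *if, for each consumer, some randomized transformation of its output is an optimal answer for her.*

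### 2.3 Two Standard Mechanisms

Throughout, let $q=1/(\alpha+1)$.

*Randomized response* [8] gives the wrong answer with probability $q$ at every count. It is private because each answer always has probability $q$ or $\alpha q$.

The *geometric mechanism* [5] releases $i+N$ on count $i$, where $\Pr[N=z]=\frac{\alpha-1}{\alpha+1}\alpha^{-|z|}$ for $z\in\mathbb Z$. It is private because a unit shift changes each point probability by a factor $\alpha^{\pm1}$. Summing the series gives
$$\Pr[N>k]=\Pr[N<-k]=q\alpha^{-k}\qquad(k=0,1,2,\dots).$$
The *noisy threshold test* says *yes* when $i+N\ge a$. It therefore errs with probability $q$ at count $a-1$, and with probability $q\alpha^{a-b}$ at count $b$.

## 3. A NON-EXISTENCE RESULT FOR COUNT-RANGE QUERIES

The following statement contains both Theorem 2 and Theorem 3 of [10].

**Theorem 1.** *Let $\alpha>1$ and $1\le a<b\le n-1$. There are two consumers of the query $[a,b]$ to whom no $\alpha$-differentially private mechanism can simultaneously give optimal answers. In particular, there is no universally utility maximizing mechanism for this query.*

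The second sentence follows from the first: applying both consumers' transformations to one output of a universally utility maximizing mechanism would give a private pair of optimal answers.

### 3.1 Two Neighboring Databases

We write $\bar E$ for the complement of an event $E$.

**Lemma 1.** *Let $P,Q$ be probability measures with $P\le\alpha Q$ and $Q\le\alpha P$, and put $e(E)=P(E)+Q(\bar E)$.*

1. *Every event has $e(E)\ge 2q$, with equality only if $P(E)=Q(\bar E)=q$.*
2. *If $e(S)=e(T)=2q$, then $P(S\mathbin{\triangle}T)=0$.*

**Proof.** The hypotheses give
$$\alpha P(E)+Q(\bar E)\ge1\qquad\text{and}\qquad P(E)+\alpha Q(\bar E)\ge1 .$$
Adding them gives $e(E)\ge2q$. If equality holds, both are equations, and since $\alpha>1$ their only solution is $P(E)=Q(\bar E)=q$.

For part 2, we have $e(S\cup T)+e(S\cap T)=e(S)+e(T)=4q$. By part 1, both terms on the left equal $2q$, and so $P(S\cup T)=q=P(S\cap T)$. □

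### 3.2 Two Consumers

**Proof of Theorem 1.** The first consumer puts weight $1$ on each of $a-1$, $a$, $b$ and $b+1$. The second puts weight $1$ on $a-1$ and weight $\alpha^{b-a}$ on $b$. All other weights are zero.

Suppose a private mechanism answers both optimally. Let $P_i$ be its output distribution on $\tau_i$, so that $P_i\le\alpha^{|i-j|}P_j$ for all $i,j$. Let $S$ and $T$ be the events that it says *yes* to the first and to the second consumer, respectively.

The first consumer does at least as well as with randomized response:
$$\big[P_{a-1}(S)+P_a(\bar S)\big]+\big[P_{b+1}(S)+P_b(\bar S)\big]\le4q .$$
By Lemma 1(1), applied to each bracket, all four terms equal $q$. In particular,
$$P_b(\bar S)=q. \tag{1}$$

The second consumer does at least as well as with the noisy threshold test, whose weighted error is $2q$:
$$P_{a-1}(T)+P_a(\bar T)\ \le\ P_{a-1}(T)+\alpha^{b-a}P_b(\bar T)\ \le\ 2q .$$
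By Lemma 1(1), equality holds throughout and $P_{a-1}(T)=q$. Hence
$$P_b(\bar T)=q\alpha^{a-b}<q. \tag{2}$$

Both $S$ and $T$ attain the bound $2q$ for the pair $(P_{a-1},P_a)$. By Lemma 1(2), $P_{a-1}(S\mathbin{\triangle}T)=0$, and privacy then gives $P_b(S\mathbin{\triangle}T)=0$. Thus $P_b(\bar S)=P_b(\bar T)$, which contradicts (1) and (2). □

### 3.3 Discussion

The proof is complete, but two of its features deserve comment.

First, the zero weights are only a convenience. The legal functions form a polytope, and a vertex that is not optimal remains so after a small enough change in the weights. Such a change therefore creates no new optimal functions. Theorem 1 thus holds for every pair of consumers close enough to ours, including pairs whose priors have full support.

Second, the scoring of answers that depend on more than the count is not essential. If each count is charged the error on its worst database, the two comparisons in the proof still hold. If it is charged the average error, take $P_i$ to be the average output distribution over databases of count $i$. These averages satisfy the same privacy inequalities, because giving a random non-satisfying row a random satisfying value turns a uniform database of count $i$ into a uniform database of count $i+1$.

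## 4. OPTIMAL AND APPROXIMATE MECHANISMS

The positive results of [10] all follow from one comparison lemma. The lemma is essentially due to Awan and Slavković [1], and we include its proof.

### 4.1 Threshold Queries

Let $f(x)=\min\{\alpha x,\,1-(1-x)/\alpha\}$, an increasing bijection of $[0,1]$. A function $\phi$ is legal exactly when $\phi(j)\le f(\phi(i))$ for all $|i-j|=1$. Call $\psi$ *rising* if $\psi(i+1)=f(\psi(i))$ for all $i<n$, and *falling* if $\psi(i+1)=f^{-1}(\psi(i))$ for all $i<n$. These are the two recurrences of [10, Section 3.1].

The *range-restricted geometric mechanism* outputs $Z$, the value $i+N$ clamped to $[0,n]$. Given $Z=0$ or $Z=n$, the overshoot of $i+N$ has a geometric distribution that does not depend on $i$. So from $Z$ alone one can simulate $Y=i+N+U$, where $U$ is independent and uniform on $[-\frac12,\frac12]$.

**Lemma 2.** *Let $\phi$ be legal and let $k\in\{0,\dots,n\}$. Some test "$Y>c$", with $c\in[-\infty,\infty]$, has a legal rising function $\psi$ such that $\psi\le\phi$ on $[0,k]$ and $\psi\ge\phi$ on $[k,n]$. Some test "$Y<c$" has a legal falling function satisfying the reverse inequalities.*

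**Proof.** Since $N+U$ has a density $h$, we can choose $c$ so that $\psi(i)=\Pr[N+U>c-i]$ satisfies $\psi(k)=\phi(k)$.

Almost everywhere, $h(x-1)/h(x)$ equals $\alpha$ for $x>\frac12$ and $1/\alpha$ for $x<\frac12$. Hence $\psi$ is legal. Moreover, $\psi(i+1)=\alpha\psi(i)$ if $c-i\ge\frac12$, and $1-\psi(i+1)=(1-\psi(i))/\alpha$ otherwise. In either case $\psi(i+1)\ge f(\psi(i))$, so legality makes $\psi$ rising.

The comparison follows by induction away from $k$, using $\phi(i+1)\le f(\phi(i))$ and $\phi(i-1)\ge f^{-1}(\phi(i))$. The reflection $i\mapsto n-i$ gives the last statement, since $N+U$ is symmetric. □

**Theorem 2** ([10, Theorems 5–7]). *Every consumer of a query "count $\ge k$" has a rising optimal function, and every consumer of "count $\le k$" has a falling one. The range-restricted geometric mechanism is universally utility maximizing for all these queries.*

**Proof.** An optimal $\phi$ exists by compactness. The appropriate test from Lemma 2 can be simulated from $Z$, and at each count it errs no more often than $\phi$. □

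### 4.2 Count-Range Queries

**Theorem 3** ([10, Theorems 1 and 4]). *Let $0\le a<b\le n$. Every consumer of the query $[a,b]$ has an optimal function $\min\{\psi_1,\psi_2\}$, where $\psi_1$ is rising, $\psi_2$ is falling, $\psi_1(a)\le\psi_2(a)$ and $\psi_1(b)\ge\psi_2(b)$. Some transformation of $Z$ has at most twice her optimal weighted error.*

**Proof.** Let $\phi$ be optimal. Apply Lemma 2 with $k=a$ to get a rising $\psi_1$, and with $k=b$ to get a falling $\psi_2$. Then $\psi_1\le\phi$ on $[0,a]$, $\psi_2\le\phi$ on $[b,n]$, and $\psi_1,\psi_2\ge\phi$ on $[a,b]$. This gives the endpoint inequalities. The function $\min\{\psi_1,\psi_2\}$ is legal because $f$ is increasing. At each count it errs no more often than $\phi$, so it is optimal.

Now simulate $Y$ from $Z$, and say *yes* when both tests do. Outside $[a,b]$, this errs with probability at most $\min\{\psi_1,\psi_2\}\le\phi$. Inside, it errs with probability at most $(1-\psi_1)+(1-\psi_2)\le2(1-\phi)$. □

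## 5. RELATED WORK

All three theorems above are due to Zeng et al. [10]. Our comparison is with their conference paper, as we have not seen its long version. Universal optimality was introduced by Ghosh et al. [5].

The plan of exhibiting two incompatible consumers is that of Brenner and Nissim [2] and of [10]. Brenner and Nissim also use priors of small support and note that nearby consumers would serve as well. Their theorems concern other queries, and Zeng et al. explain why their criterion does not cover count-range queries. For $n=3$, our first consumer is the uniform consumer of [10].

Lemma 1(1) is the standard hypothesis-testing bound for differential privacy [9, 6]. Lemma 1(2) is a case of uniqueness in the Neyman–Pearson lemma and is closely related to [10, Lemma 1]. We prove it by the familiar uncrossing argument. Our contribution is the choice of two consumers who require the same test at one boundary, for every range. This makes the uniqueness of that test sufficient by itself, with no reduction to a small case and no analysis of the other privacy constraints.

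The noise $N+U$ in Section 4 is the Tulap distribution of Awan and Slavković [1], who related it to the rising recurrence in order to construct uniformly most powerful private tests. D'Oliveira et al. [3] show, on general graphs, that an optimal binary mechanism is determined by its boundary values. Schmutte and Yoder [7] prove that the geometric mechanism is optimal for monotone decision problems about a count. Zhang [11] measures the cost of serving many consumers with one release under local privacy.

## 6. CONCLUSION

The non-existence theorem for count-range queries follows from the uniqueness of a best possible test between two neighboring databases. The proof also shows where the hypotheses on the range enter. The count $b+1$ holds the first consumer's error at $b$ equal to $q$, while the inequality $a<b$ pushes the second consumer's error there below $q$. A threshold query has only one boundary, so this conflict does not arise.
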